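\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\cb}{{\mathcal B}}
\newcommand{\ci}{{\mathcal I}}
\newcommand{\cj}{{\mathcal J}}
\newcommand{\ck}{{\mathcal K}}
\newcommand{\cp}{{\mathcal P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\KL}{\operatorname{KL}}
\renewcommand{\epsilon}{\varepsilon}

\title[Maximum entropy with given laws of maxima]{Maximum entropy distribution with given marginals and given laws of maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{copula, entropy, diagonal section, track, building set}
\subjclass[2020]{62H05, 60E05, 94A17}

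\begin{document}

\begin{abstract}
We compute the maximum entropy distribution of a random vector when its marginals and the law of its maximum are given and otherwise arbitrary. This yields the maximum entropy copula with given values on any chain of the unit cube, of which the diagonal is one example. We obtain the density, the value of the entropy, and necessary and sufficient conditions for absolute continuity and for finite entropy. More generally, we prescribe the laws of the maxima over all members of a building set, and reduce the problem to separate finite-dimensional problems, one at each level. Building sets are the only families for which the upper tail of the solution depends only on the upper tail of the data.
\end{abstract}

\maketitle

\section{Introduction}

Let $U$ be a random vector with uniform marginals on $I=[0,1]$ and distribution function $C$, so that $C$ is a $d$-dimensional copula. Prescribing the diagonal section $\delta(t)=C(t,\ldots,t)$ amounts to prescribing the law of $\max_j U_j$. {\sc Durante and Jaworski} \cite{DJ} and {\sc Jaworski} \cite{J} characterized the diagonal sections of absolutely continuous copulas. {\sc Butucea, Delmas, Dutfoy and Fischer} \cite{BDDF1} proved that $\delta$ is the diagonal section of a copula with finite entropy exactly when $\int_I|\log(t-\delta(t))|\,dt<\infty$, and they computed the copula of maximum entropy. In \cite{BDDF2} the same authors solved the problem for ordered vectors $X_1\le\cdots\le X_d$ with given continuous marginals, or equivalently for copulas all of whose order statistics have given laws. The bivariate ordered case was treated independently by {\sc Arnold, Molchanov and Ziegel} \cite{AMZ}. Each of these works reduces its problem to one about symmetric copulas.

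No such reduction is available when the $X_j$ have different distribution functions $F_j$ and the distribution function $G$ of $\max_j X_j$ is given. The copula is then prescribed along the curve $t\mapsto(F_1(t),\ldots,F_d(t))$. Existence of copulas with given values on such a track goes back to {\sc Genest et al.} \cite{GQRS} and {\sc Cuculescu and Theodorescu} \cite{CT}. {\sc Ansari} \cite{A} recently gave a short proof that, for arbitrary laws, such a vector exists if and only if $G\le\min_jF_j$ and $dG\le\sum_jdF_j$. Linear optimization over these vectors is studied by {\sc Bartl et al.} \cite{BKLP}. To our knowledge, the entropy problem has not been solved in this setting.

We solve it in every dimension and with no assumption on the laws. For continuous marginals the answer is as follows, degenerate cases aside. Put $h_j=F_j-G$ and let $\theta(t)$ solve the scalar equation
\[
\sum_{j=1}^d\frac{\theta}{\theta+h_j}\,dF_j=dG .
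\]
With $m=\max_jx_j$, the optimal density with respect to the product of the marginals is
\[
\theta(m)\prod_{j=1}^d\frac{1}{\theta(x_j)+h_j(x_j)}
\exp\left(-\int_{x_j}^m\frac{dF_j}{\theta+h_j}\right).
\]
The criterion for finite entropy now involves two integrals, and neither can be omitted; see Theorem \ref{th:one}. Atoms are allowed, so the result also covers copulas prescribed on a part of the diagonal or at finitely many ordered points.

We then prescribe the law of $\max_{j\in A}X_j$ for every $A$ in a family $\cb$. We assume that $\cb$ is a \emph{building set} in the sense of {\sc Postnikov} \cite{P}: it contains the singletons, and the union of any two of its members that intersect. Examples are the family of all non-empty subsets, the windows $\{i,i+1,\ldots,j\}$, the connected subsets of a graph, and the nested groups of a hierarchy. Theorem \ref{th:gen} constructs the optimal law from one finite-dimensional convex problem at each level $t$. For hierarchies the solution is again explicit. The main theorems of \cite{BDDF1} and \cite{BDDF2} correspond to two particular hierarchies with particular data. Proposition \ref{prop:sharp} shows that the locality behind this solution holds only for building sets.

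The key observation is that, for a building set, the data determine the probability that a given $B\in\cb$ is a component of the random set $\{j:X_j\le t\}$. The rates at which components break as $t$ decreases can therefore be optimized separately for each $t$. We do not need the infinite-dimensional duality used in \cite{BDDF1,BDDF2}.

Several ingredients come from elsewhere. Splitting the law of the maximum according to the coordinate which attains it is also the first step in \cite{A}. The kernel of Lemma \ref{lem:kernel} is the product-form coupling of two ordered laws, see {\sc Kellerer} \cite{K}, {\sc Woodroofe} \cite{W} and \cite{BDDF2}. The Pythagorean identity for entropy projections is due to {\sc Csisz\'ar} \cite{C}. That entropy minimizers under constraints on time marginals are Markovian is a familiar principle, see {\sc Baradat and L\'eonard} \cite{BL}. The gluing along a tree in Corollary \ref{cor:tree} is the one used for sums by {\sc Arbenz, Hummel and Mainik} \cite{AHM}.

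The results are stated in Section \ref{sec:main}. Section \ref{sec:constr} builds a family of feasible laws, and Section \ref{sec:min} shows that the best of them is optimal. The case of one maximum is computed in Section \ref{sec:one}. Section \ref{sec:cor} contains the remaining proofs and Section \ref{sec:ex} gives examples.

\section{Main results}\label{sec:main}

Fix $d\ge2$ and $V=\{1,\ldots,d\}$. For $x\in\R^d$ and $\emptyset\ne A\subset V$, put $M_A(x)=\max_{j\in A}x_j$. The data are a family $\cb$ of non-empty subsets of $V$ which contains the singletons and, for each $A\in\cb$, a law $\gamma_A$ on $\R$ with distribution function $G_A$. We write $\mu_j=\gamma_{\{j\}}$, $F_j=G_{\{j\}}$ and $\Pi=\mu_1\otimes\cdots\otimes\mu_d$. Let $\cp$ be the set of laws on $\R^d$ under which $M_A$ has law $\gamma_A$ for all $A\in\cb$. With $\KL$ the Kullback-Leibler divergence, we set
\[
\ci(P)=\KL(P\,\|\,\Pi),\qquad \ci^*=\inf_{P\in\cp}\ci(P).
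\]
For continuous marginals, $-\ci(P)$ is the entropy of the copula of $P$, so $\ci$ is the functional minimized in \cite{BDDF1}. We use the conventions $0\log0=0\cdot\infty=0/0=0$ and $\inf\emptyset=+\infty$.

Let $J$ be the countable set of points where some $G_A$ jumps. Let $\nu$ be the sum of the counting measure on $J$ and of a $\sigma$-finite atomless measure, chosen so that each $\gamma_A$ has a density $g_A$ with respect to $\nu$. We write $f_j=g_{\{j\}}$. For absolutely continuous data, $J$ is empty and $\nu$ can be taken to be the Lebesgue measure. If $r\ge0$ is measurable and $r\le1$ on $J$, we set, for $t\le s\le+\infty$,
\[
E_r(t,s)=\exp\Big(-\int_{(t,s)\setminus J}r\,d\nu\Big)\prod_{y\in(t,s)\cap J}\big(1-r(y)\big).
\]
We write $E_r(t,s]$ for the same expression over the interval $(t,s]$.

\subsection{One maximum}
In this subsection $\cb$ consists of $V$ and the singletons, and we write $\gamma,G,g$ for $\gamma_V,G_V,g_V$. We assume the obvious necessary conditions for $\cp\neq\emptyset$:
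\begin{equation}\label{eq:compat}
G\le\min_jF_j,\qquad g\le\sum_jf_j .
\end{equation}
Define
\[
h_j=F_j-G,\qquad \Delta(t)=G(t)-G(t-),\qquad H_j=h_j+\Delta ,
\]
and let $H_{(1)}(t)\le\cdots\le H_{(d)}(t)$ be the numbers $H_j(t)$ in increasing order. On $J$ we have $\Delta=g$ and $H_j(t)-f_j(t)=h_j(t-)\ge0$. Finiteness of the entropy is governed by
\[
\cj_1=\sum_{i=2}^d\int|\log H_{(i)}|\,d\gamma,\qquad
\cj_2=\sum_{j=1}^d\int|\log H_j|\,(f_j-g)^+\,d\nu .
\]

For $y>\Delta(t)$, with all functions evaluated at $t$, let
\[
\Psi_t(y)=\sum_j\frac{yf_j}{y+h_j}\quad\text{if } t\notin J,\qquad
\Psi_t(y)=y-y\prod_j\Big(1-\frac{f_j}{y+h_j}\Big)\quad\text{if } t\in J .
\]
Put $\theta(t)=\inf\{y>\Delta(t):\Psi_t(y)>g(t)\}\in[0,+\infty]$. Let $\rho_j=1/(\theta+h_j)$ if $0<\theta+h_j<\infty$ and $\rho_j=0$ otherwise, and let $p_j=1-h_j\rho_j$. For $x\in\R^d$, let $m=\max_jx_j$, let $i$ be the first index with $x_i=m$, and set
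\begin{equation}\label{eq:cstar}
c^*(x)=p_i(m)\prod_{j\ne i}\rho_j(x_j)\,E_{\rho_jf_j}(x_j,m].
\end{equation}
Finally, let $\ell_t(y,a)=a\log y$ if $t\notin J$ and $\ell_t(y,a)=\int_{y-a}^y\log s\,ds$ if $t\in J$, and put
\[
\psi_t(y)=\ell_t(y,g)-\sum_j\ell_t(y+h_j,f_j),\qquad L(t)=\sup_{y>\Delta(t)}\psi_t(y).
\]
We shall see that $L(t)=\psi_t(\theta(t))$, understood as a limit when $\theta(t)\in\{\Delta(t),+\infty\}$.

\begin{theo}\label{th:one}
Assume \eqref{eq:compat}.
\begin{itemize}
\item[a)] There is $P\in\cp$ with $P\ll\Pi$ if and only if $H_{(2)}>0$ $\gamma$-a.e. In that case $P^*=c^*\Pi$ belongs to $\cp$ and
\begin{equation}\label{eq:value-one}
\ci^*=\ci(P^*)=\int L\,d\nu-(d-1).
\end{equation}
\item[b)] We have $\ci^*<+\infty$ if and only if $\cj_1+\cj_2<+\infty$. More precisely,
\begin{equation}\label{eq:bounds}
\max(\cj_1,\cj_2)-3d\ \le\ \ci^*\ \le\ \cj_1+\cj_2+1 .
\end{equation}
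\item[c)] If $\cj_1+\cj_2<+\infty$, then $P^*$ is the only minimizer of $\ci$ on $\cp$, and
\begin{equation}\label{eq:pyth}
\ci(P)=\ci^*+\KL(P\,\|\,P^*)\qquad\text{for all $P\in\cp$ with $\ci(P)<+\infty$.}
\end{equation}
\end{itemize}
\end{theo}

\subsection{Several maxima}
Now let $\cb$ be any building set. The letters $A,B$ denote members of $\cb$. Define functions $\pi_B$ on $\R$ by the triangular system
\begin{equation}\label{eq:pi}
G_A=\sum_{B\supset A}\pi_B,\qquad A\in\cb .
\end{equation}
For $D\subset B$, possibly empty, put $q_{B,D}=\pi_B\prod_{j\in D}f_j$. For $t\in\R$, let $\ck_t$ be the polytope of non-negative arrays $k=(k_{B,D};\ B\in\cb,\ D\subset B)$ such that:
\begin{itemize}
\item[(i)] $\sum_{B\supset A}\ \sum_{D:\,D\cap A\ne\emptyset}k_{B,D}=g_A(t)$ for all $A\in\cb$;
\item[(ii)] $k_{B,D}=0$ whenever $q_{B,D}(t)=0$;
\item[(iii)] if $t\notin J$, then $k_{B,D}=0$ unless $|D|=1$; if $t\in J$, then $\sum_Dk_{B,D}=\pi_B(t)$ for all $B$.
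\end{itemize}
We consider the condition
\begin{equation}\tag{C}\label{eq:C}
\pi_B\ge0\ \text{ for all $B\in\cb$},\qquad\text{and}\qquad \ck_t\ne\emptyset\ \text{ for $\nu$-a.e. $t$.}
\end{equation}
Under \eqref{eq:C}, we define on $\ck_t$ the cost
\[
\Phi_t(k)=\sum_{B,D}k_{B,D}\log\frac{k_{B,D}}{q_{B,D}(t)}-\ind_{\{t\notin J\}}\sum_jf_j(t).
\]
A \emph{flow} is a measurable map $t\mapsto k(t)$ with $k(t)\in\ck_t$ for $\nu$-a.e.\ $t$. We set it equal to $0$ on the exceptional set, and we write $k_B=\sum_{D\ne\emptyset}k_{B,D}$ and $r_B=k_B/\pi_B$.

For $x\in\R^d$, let $N_B=\inf\{M_A:A\in\cb,\ A\supsetneq B\}$ and $D_B=\{j\in B:x_j=M_B\}$. We call $B$ \emph{active} at $x$ if $M_B<N_B$. To a flow $k$ we associate the function
\begin{equation}\label{eq:ck}
c_k(x)=\prod_{B\text{ active}}\frac{k_{B,D_B}(M_B)}{q_{B,D_B}(M_B)}\;E_{r_B}(M_B,N_B).
\end{equation}

\begin{prop}\label{prop:constr}
Assume \eqref{eq:C} and let $k$ be a flow. Then $P_k=c_k\Pi$ belongs to $\cp$, and
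\begin{equation}\label{eq:Ik}
\ci(P_k)=\int\Phi_t(k(t))\,\nu(dt),
\end{equation}
where the negative part of the integrand is integrable.
\end{prop}

The construction is given in Section \ref{sec:constr}. Formula \eqref{eq:Ik} and the next theorem are proved in Section~\ref{sec:min}.

\begin{theo}\label{th:gen}
Let $\cb$ be a building set and let $(\gamma_A,A\in\cb)$ be arbitrary laws on $\R$.
\begin{itemize}
\item[a)] There is $P\in\cp$ with $P\ll\Pi$ if and only if \eqref{eq:C} holds. In particular, $\ci^*=+\infty$ if \eqref{eq:C} fails.
\item[b)] Assume \eqref{eq:C}. For $\nu$-a.e.\ $t$, the function $\Phi_t$ has a unique minimizer $k^*(t)$ on $\ck_t$. The map $k^*$ is a flow, and $P^*=P_{k^*}$ satisfies
\[
\ci^*=\ci(P^*)=\int\min_{\ck_t}\Phi_t\ \nu(dt).
\]
If this integral is finite, then \eqref{eq:pyth} holds and $P^*$ is the only minimizer of $\ci$ on $\cp$.
\end{itemize}
\end{theo}

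\begin{rem}
If $t\notin J$ and all the $k^*_{B,\{j\}}(t)$ are positive, the Lagrange rule gives
\[
k^*_{B,\{j\}}=\pi_Bf_j\prod_{A:\,j\in A\subset B}\lambda_A ,
\]
where the positive numbers $\lambda_A$ solve the $|\cb|$ equations (i). We do not claim a closed form for them for a general building set.
\end{rem}

We next translate these results into statements on copulas. Let $T\subset I^d$ be a chain, that is, a set which is totally ordered for the coordinatewise order. Copulas are continuous, so we lose nothing by assuming that $T$ is closed and contains $(0,\ldots,0)$ and $(1,\ldots,1)$. For $t\ge0$, let $F(t)=(F_1(t),\ldots,F_d(t))$ be the largest $u\in T$ with $\frac1d\sum_ju_j\le t$, and let $F(t)=0$ for $t<0$. The $F_j$ are distribution functions and the range of $F$ is $T$. Let $Q(u)=(F_1^{-1}(u_1),\ldots,F_d^{-1}(u_d))$, where $F_j^{-1}(v)=\inf\{t:F_j(t)\ge v\}$. Write $u^A$ for the point obtained from $u$ by replacing the coordinates outside $A$ by $1$.

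\begin{cor}\label{cor:chain}
Let $\cb$ be a building set and $C_0$ a copula, and put $G_A(t)=C_0(F(t)^A)$. Consider the copulas $C$ such that $C(u^A)=C_0(u^A)$ for all $u\in T$ and $A\in\cb$. One of them is absolutely continuous if and only if \eqref{eq:C} holds. Their maximal entropy is $-\ci^*$. If it is finite, it is attained only by the copula with density $c_{k^*}\circ Q$. When only the values of $C$ on $T$ are prescribed, Theorem \ref{th:one} applies and this density is $c^*\circ Q$.
\end{cor}

A \emph{hierarchy} is a family $\cb$ containing $V$ and the singletons, any two members of which are nested or disjoint. Each $A\in\cb$ with $|A|\ge2$ is then partitioned by its \emph{children}, the maximal members strictly contained in it. For hierarchies we can mix maxima and minima, as in a series-parallel system. Set $Y_{\{j\}}=x_j$. For each $A$ with $|A|\geq 2$, let $Z_A=(Y_B;\ B\text{ child of }A)$, and choose $Y_A$ to be either $\max Z_A$ or $\min Z_A$. Let $\ci_A^*$ be the optimal value of the problem in which $Z_A$ has marginals $\gamma_B$ and $Y_A$ has law $\gamma_A$. When it is finite, let $c_A^*$ be the optimal density. Both are given by Theorem \ref{th:one}, after a change of sign in the case of a minimum.

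\begin{cor}\label{cor:tree}
The infimum of $\ci$ over the laws under which each $Y_A$ has law $\gamma_A$ equals $\sum_{|A|\ge2}\ci^*_A$. If it is finite, the unique minimizer has density $\prod_{|A|\ge2}c^*_A(Z_A)$ with respect to $\Pi$.
\end{cor}

Finally, let $\cb$ be any family containing the singletons. The set $\cp$ is convex and closed in total variation, so a unique minimizer exists whenever $\ci^*<+\infty$, by \cite[Theorem 2.1]{C}. We call $\cb$ \emph{local} if the following holds: whenever two systems $(G_A,A\in\cb)$ with finite $\ci^*$ coincide on a half-line $[s,+\infty)$, their minimizers give the same law to $(\max(x_j,s),\ j\in V)$.

\begin{prop}\label{prop:sharp}
A family containing the singletons is local if and only if it is a building set.
\end{prop}

\section{Proof of Proposition \ref{prop:constr}}\label{sec:constr}

Since $\cb$ is a building set, the maximal members of $\cb$ contained in a set $S\subset V$ form a partition of $S$. We call them the \emph{components} of $S$. Each $A\in\cb$ contained in $S$ lies in exactly one component. For $x\in\R^d$, put $S_t=\{j:x_j\le t\}$. By definition of $N_B$,
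\begin{equation}\label{eq:comp}
B\text{ is a component of }S_t\iff M_B\le t<N_B .
\end{equation}
For $B\supset A$, we have $D_B\cap A\ne\emptyset$ if and only if $M_B=M_A$. Hence, for every $A\in\cb$:
\begin{equation}\label{eq:unique}
\text{exactly one active $B\supset A$ has $D_B\cap A\ne\emptyset$, and it satisfies $M_B=M_A$.}
\end{equation}
This $B$ is the component of $S_{M_A}$ which contains $A$.

We start with a one-dimensional lemma. We include its proof because $\pi$ may vanish on an arbitrary set.

\begin{lem}\label{lem:kernel}
Let $\kappa\ge0$ be $\nu$-integrable, let $\beta$ be a finite measure on $(-\infty,+\infty]$, and put
\[
\pi(t)=\beta((t,+\infty])-\int_{(t,+\infty)}\kappa\,d\nu .
\]
Assume that $\pi\ge0$, $\pi(-\infty)=0$, $\kappa\le\pi$ on $J$, and $\kappa=0$ on $\{\pi=0\}$. Let $r=\kappa/\pi$. Then
\begin{equation}\label{eq:kernel}
\int_{(t,+\infty]}E_r(t,s)\,\beta(ds)=\pi(t)\qquad\text{for all } t\in\R .
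\end{equation}
Moreover $\int_{(-\infty,s)}r(t)E_r(t,s)\,\nu(dt)\le1$ for all $s$, with equality for $\beta$-a.e.\ $s$.
\end{lem}

\begin{proof}
For $\epsilon>0$, let $r^\epsilon=\kappa/(\pi+\epsilon)$. The measure $R=r^\epsilon\nu$ is finite, and the chain rule for functions of bounded variation gives
\begin{equation}\label{eq:volterra}
E_{r^\epsilon}(t,s)=1-\int_{(t,s)}E_{r^\epsilon}(y,s)\,R(dy).
\end{equation}
Let $\beta^\epsilon$ be $\beta$ plus a mass $\epsilon$ at $+\infty$. By \eqref{eq:volterra} and Fubini's theorem, $v(t)=\int_{(t,+\infty]}E_{r^\epsilon}(t,s)\,\beta^\epsilon(ds)$ solves
\[
v(t)=\beta^\epsilon((t,+\infty])-\int_{(t,+\infty)}v\,dR .
\]
So does $\pi+\epsilon$. By iteration, the difference $w$ of two bounded solutions satisfies $|w|\le\|w\|_\infty R(\R)^n/n!$ for all $n$. Thus $v=\pi+\epsilon$. As $\epsilon\downarrow0$, we have $r^\epsilon\uparrow r$ and $E_{r^\epsilon}\downarrow E_r$, which proves \eqref{eq:kernel}.

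Since $E_r\le E_{r^\epsilon}$, \eqref{eq:volterra} gives $\int_{(-\infty,s)}r^\epsilon(t) E_r(t,s)\,\nu(dt)\le1$. The stated inequality follows by monotone convergence. By \eqref{eq:kernel}, the $\beta$-integral of its left side is $\int\kappa\,d\nu$. This is the total mass of $\beta$, because $\pi(-\infty)=0$. So equality holds $\beta$-a.e.
\end{proof}

Assume \eqref{eq:C} and fix a flow $k$. Condition (i) for $A=\{j\}$ shows that $k_{B,D}\le f_j$ whenever $j\in D$. In particular $k_B$ is integrable. If $B$ is a component of $V$, let $\beta_B$ be the unit mass at $+\infty$. Otherwise let $\beta_B=\sum k_{B',D}\,\nu$, where the sum runs over the pairs $(B',D)$ such that $D\ne\emptyset$ and $B$ is a component of $B'\setminus D$. We claim that
\begin{equation}\label{eq:balance}
\pi_B(t)=\beta_B((t,+\infty])-\int_{(t,+\infty)}k_B\,d\nu .
\end{equation}
Indeed, sum the right side over $B\supset A$. Exactly one component of $V$ contains $A$. The set $B'\setminus D$ has one component containing $A$ if $A\subset B'$ and $D\cap A=\emptyset$, and none otherwise. By (i), the sum is therefore $1-\int_{(t,+\infty)}g_A\,d\nu=G_A(t)$. Since \eqref{eq:pi} has a unique solution, \eqref{eq:balance} follows. Also $\pi_B(-\infty)=0$ by \eqref{eq:pi}. In view of (ii) and (iii), Lemma \ref{lem:kernel} applies to $(k_B,\beta_B,\pi_B)$.

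We now run a fragmentation from $+\infty$ downwards. The components of $V$ are created at level $+\infty$. Given that a block $B$ is created at level $s$, it draws a level $t<s$ and a non-empty mark $D\subset B$, independently of the rest, from the sub-probability measure
\begin{equation}\label{eq:step}
\ind_{\{t<s\}}\,\frac{k_{B,D}(t)}{\pi_B(t)}\,E_{r_B}(t,s)\,\nu(dt).
\end{equation}
With the remaining probability it never breaks. When $B$ breaks at level $t$ with mark $D$, we set $X_j=t$ for $j\in D$, and the components of $B\setminus D$ are created at level $t$. Each block is created at most once.

We argue by decreasing induction on $|B|$. Suppose that the level at which $B$ is created has the sub-probability law $\beta_B$, as is the case for the components of $V$. By Lemma \ref{lem:kernel}, $B$ breaks almost surely once it is created, and
\begin{equation}\label{eq:break}
\mathbb P(B\text{ breaks in $dt$ with mark }D)=k_{B,D}(t)\,\nu(dt).
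\end{equation}
Conversely, \eqref{eq:break} for all blocks larger than $B$ shows that the creation level of $B$ has law $\beta_B$. So \eqref{eq:break} holds for all $B$, and the vector $X$ is almost surely well defined.

The blocks created above $t$ and broken at a level at most $t$ partition $S_t$. If $A\in\cb$ and $A\subset S_t$, then $A$ stays inside a single block at each break above $t$, since it does not meet the mark. These blocks are therefore the components of $S_t$. By \eqref{eq:comp}, the blocks which appear are those active at $X$. Such a block $B$ is created at $N_B$ and breaks at $M_B$ with mark $D_B$. Now \eqref{eq:unique}, \eqref{eq:break} and (i) show that $M_A(X)$ has law $\gamma_A$ for every $A\in\cb$.

It remains to identify the law of $X$. Fix the list of active blocks and their marks; the marks partition $V$. On the corresponding event, the law of the breaking levels is the product of the kernels \eqref{eq:step}. The image of $k_{B,D}\,\nu$ under $t\mapsto(t,\ldots,t)\in\R^D$ has a density with respect to $\bigotimes_{j\in D}\mu_j$, equal to $k_{B,D}/\prod_{j\in D}f_j$ on the diagonal and to $0$ elsewhere. This is clear if $|D|=1$, and holds for $|D|\ge2$ because $k_{B,D}$ then vanishes outside $J$. Hence $X$ has law $c_k\Pi$, and $P_k\in\cp$. Formula \eqref{eq:Ik} is proved after Lemma \ref{lem:lik}.

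\section{The minimization problem}\label{sec:min}

Let $P\in\cp$ with $P\ll\Pi$. For $\emptyset\ne D\subset B$, we define $k^P$ by
\[
k^P_{B,D}(t)\,\nu(dt)=P(M_B\in dt,\ M_B<N_B,\ D_B=D),\qquad
k^P_{B,\emptyset}(t)=\ind_J(t)\,P(M_B<t<N_B).
\]
The first measure is at most $\gamma_B$, so the density exists.

\begin{lem}\label{lem:flow}
If $P\in\cp$ and $P\ll\Pi$, then $\pi_B(t)=P(M_B\le t<N_B)$, condition \eqref{eq:C} holds, and $k^P$ is a flow.
\end{lem}

\begin{proof}
By \eqref{eq:comp}, $\ind_{\{M_A\le t\}}=\sum_{B\supset A}\ind_{\{M_B\le t<N_B\}}$. Taking expectations identifies $\pi_B$. Condition (i) follows from \eqref{eq:unique}. Condition (iii) is clear on $J$. It holds a.e.\ outside $J$ because $\Pi(x_i=x_j\notin J)=0$ for $i\ne j$.

Since $k^P_{B,D}\le f_j$ for $j\in D$ and $k^P_{B,\emptyset}\le\pi_B$, condition (ii) reduces to $P(M_B\in Z,\ M_B<N_B)=0$, where $Z=\{\pi_B=0\}$. Let $Z_0$ consist of a countable dense subset of $Z$ together with the countably many points of $Z$ which are isolated from the right. Almost surely, $[M_B,N_B)$ does not meet $Z_0$. But every non-empty interval $[a,b)$ with $a\in Z$ meets $Z_0$. This proves (ii).
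\end{proof}

For $k,k'\in\ck_t$, define the cross cost
\[
\Phi_t(k',k)=\sum_{B,D}k'_{B,D}\log\frac{k_{B,D}}{q_{B,D}(t)}-\ind_{\{t\notin J\}}\sum_jf_j(t)\ \in[-\infty,+\infty),
\]
so that $\Phi_t(k,k)=\Phi_t(k)$. We shall use Gibbs' inequality in the following form. If $\ci(P)<+\infty$ and $c$ is a probability density with respect to $\Pi$, then $(\log c)^+$ is $P$-integrable and
\begin{equation}\label{eq:gibbs}
\ci(P)-\E_P[\log c]=\KL(P\,\|\,c\Pi)\in[0,+\infty].
\end{equation}

\begin{lem}\label{lem:lik}
Let $P\in\cp$ with $P\ll\Pi$, and let $k$ be a flow. If $k=k^P$, or if $\ci(P)<+\infty$, then
\begin{equation}\label{eq:lik}
\E_P[\log c_k]=\int\Phi_t\big(k^P(t),k(t)\big)\,\nu(dt).
\end{equation}
The negative parts of both integrands are integrable in the first case, and the positive parts in the second.
\end{lem}

\begin{proof}
Write $f_D^\circ=f_{\min D}$. By Lemma \ref{lem:flow}, $P$-a.s.\ $q_{B,D_B}(M_B)>0$ for every active $B$. So $\log c_k=W-U_k$, where
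\[
W=\sum_{B\text{ active}}\log\frac{f^\circ_{D_B}}{q_{B,D_B}}(M_B),\qquad
U_k=\sum_{B\text{ active}}\Big(\log\frac{f^\circ_{D_B}}{k_{B,D_B}}(M_B)-\log E_{r_B}(M_B,N_B)\Big).
\]
All the terms are a.s.\ non-negative. Indeed $\pi_B\le1$ and $k_{B,D}\le f^\circ_D$, and marks with $|D|\ge2$ occur only on $J$, where $f_j\le1$.

The probability $P(M_B<t<N_B)$ equals $k^P_{B,\emptyset}(t)$ on $J$ and $\pi_B(t)$ outside $J$. On $J$ we have $1-r_B=k_{B,\emptyset}/\pi_B$ when $\pi_B>0$. Outside $J$ we have $\sum_B\pi_Br_B=\sum_jf_j$ by (i). Tonelli's theorem thus gives
\begin{align*}
\E_P[W]&=\int\sum_{B,\,D\ne\emptyset}k^P_{B,D}\log\frac{f^\circ_D}{q_{B,D}}\,d\nu,\\
\E_P[U_k]&=\int\Big(\sum_{B,\,D\ne\emptyset}k^P_{B,D}\log\frac{f^\circ_D}{k_{B,D}}
+\sum_Bk^P_{B,\emptyset}\log\frac{\pi_B}{k_{B,\emptyset}}+\ind_{J^c}\sum_jf_j\Big)\,d\nu .
\end{align*}
The difference of the two integrands is $\Phi_t(k^P,k)$. So \eqref{eq:lik} holds as soon as one of these two expectations is finite.

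Take $k=k^P$. Since $a\log(b/a)\le b-a$, the terms of the first two sums in $\E_P[U_k]$ are bounded by $f_D^\circ$ and by $k^P_B$ respectively. Hence $\E_P[U_{k^P}]<+\infty$, which settles the first case.

Now let $\ci(P)<+\infty$. By Section \ref{sec:constr}, $c_{k^P}$ is a probability density, so $(\log c_{k^P})^+$ is $P$-integrable. Therefore $W=\log c_{k^P}+U_{k^P}$ is $P$-integrable. As $W$ does not depend on $k$, this settles the second case.
\end{proof}

By \eqref{eq:break} and (iii), the flow of $P_k$ is $k$. Lemma \ref{lem:lik} with $P=P_k$ gives \eqref{eq:Ik}, and the proof of Proposition \ref{prop:constr} is complete.

The next lemma is the finite-dimensional Pythagorean identity of \cite{C}. Notice that $\sum_{B,D}k_{B,D}$ is constant on $\ck_t$. It equals $\sum_B\pi_B(t)$ if $t\in J$, and $\sum_jf_j(t)$ otherwise.

\begin{lem}\label{lem:local}
Assume \eqref{eq:C}. Whenever $\ck_t\neq\emptyset$, the function $\Phi_t$ has a unique minimizer $k^*(t)$ on $\ck_t$, and $\Phi_t(k,k^*(t))=\Phi_t(k^*(t))$ for all $k\in\ck_t$. The map $k^*$ is a flow.
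\end{lem}

\begin{proof}
The set $\ck_t$ is compact and convex, and $\Phi_t$ is continuous and strictly convex on it. This gives existence and uniqueness. Let $k\in\ck_t$. Since $a\log a$ has slope $-\infty$ at $0$, minimality forces $k$ to vanish wherever $k^*$ does. So $k^*+\epsilon(k-k^*)\in\ck_t$ for small $\epsilon$ of either sign. The derivative of $\Phi_t$ along this line vanishes at $\epsilon=0$. As $k$ and $k^*$ have the same total mass, this reads $\sum(k_{B,D}-k^*_{B,D})\log(k^*_{B,D}/q_{B,D})=0$, which is the stated identity.

For measurability, split $\R$ into finitely many Borel sets according to whether $t\in J$ and to which of the $q_{B,D}(t)$ vanish. On each of them $\ck_t=\{k\ge0:\Lambda k=b(t)\}$, for a fixed matrix $\Lambda$ and a measurable vector $b(t)$. Such a polytope is non-empty for $b$ in a closed cone, and on this cone it is a Lipschitz function of $b$ for the Hausdorff distance, by {\sc Hoffman} \cite{H}. Hence the unique minimizer is a continuous function of $b(t)$ and of the positive $q_{B,D}(t)$.
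\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gen}]
Condition \eqref{eq:C} is necessary in a) by Lemma \ref{lem:flow}. If it holds, Lemma \ref{lem:local} and Proposition \ref{prop:constr} show that $P^*=c_{k^*}\Pi$ belongs to $\cp$ and that $\ci(P^*)=\int\min_{\ck_t}\Phi_t\,\nu(dt)$. This proves a).

Let $P\in\cp$ with $\ci(P)<+\infty$. By Lemmas \ref{lem:lik} and \ref{lem:local},
\begin{equation}\label{eq:const}
\E_P[\log c_{k^*}]=\int\Phi_t(k^P,k^*)\,\nu(dt)=\int\Phi_t(k^*)\,\nu(dt)=\ci(P^*).
\end{equation}
Then \eqref{eq:gibbs} gives $\ci(P)=\ci(P^*)+\KL(P\,\|\,P^*)$. So $\ci(P^*)\le\ci(P)$, with equality only for $P=P^*$. If there is no such $P$, then $\ci^*=\ci(P^*)=+\infty$. This proves b).
\end{proof}

\section{Proof of Theorem \ref{th:one}}\label{sec:one}

Here $\pi_V=G$ and $\pi_{\{j\}}=h_j$. Writing $k_j$ for $k_{\{j\},\{j\}}$, condition (i) becomes
\begin{equation}\label{eq:star}
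\sum_{D\ne\emptyset}k_{V,D}=g,\qquad k_j+\sum_{D\ni j}k_{V,D}=f_j\quad(j\in V).
\end{equation}
Clearly $g=0$ a.e.\ on $\{G=0\}$. We also have
\begin{equation}\label{eq:level}
f_j=g\qquad\text{$\nu$-a.e. on }\{h_j=0\}\setminus J .
\end{equation}
To see this, apply the chain rule to $(1-\mathrm e^{-nh_j})/n$ on an interval $(a,b]$ and let $n\to\infty$. Dominated convergence gives $\int_{(a,b]\setminus J}\ind_{\{h_j=0\}}(f_j-g)\,d\nu=0$ for all $a<b$. From now on we ignore the exceptional null sets.

Suppose that $\gamma(H_{(2)}=0)>0$. On $J$ we have $H_{(2)}\ge g$. So there is a subset of $J^c$ of positive $\nu$-measure on which $g>0$ and $h_i=h_j=0$ for some $i\ne j$. There, (ii), (iii) and \eqref{eq:level} force $k_{V,\{i\}}=k_{V,\{j\}}=g$, which contradicts \eqref{eq:star}. So \eqref{eq:C} fails, no $P\in\cp$ is absolutely continuous with respect to $\Pi$, and $\ci^*=\cj_1=+\infty$. The theorem holds in this case. We assume henceforth that $H_{(2)}>0$ $\gamma$-a.e.

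\subsection{The scalar equation}
The function $\Psi_t$ is non-decreasing. This is clear for $t\notin J$. For $t\in J$, put $z_j=f_j/(y+h_j)\in[0,1)$. Then
\[
\Psi_t'(y)=1-\prod_j(1-z_j)-\sum_j\frac{y}{y+h_j}\,z_j\prod_{i\ne j}(1-z_i)\ \ge0,
\]
because, among independent events of probabilities $z_j$, at least one occurs whenever exactly one does.

In both cases $\Psi_t(+\infty)=\sum_jf_j\ge g$. We also have $\Psi_t(\Delta+)\le g$. On $J$, this follows from $\Psi_t(y)\le y$ and $\Delta=g$. Outside $J$, \eqref{eq:level} gives $\Psi_t(0+)=g\cdot\#\{j:h_j=0\}$, which is at most $g$ by our assumption. Therefore $\theta=+\infty$ if and only if $g=\sum_jf_j$. Otherwise $\Psi_t(\theta)=g$, where $\Psi_t(\Delta)$ means $\Psi_t(\Delta+)$.

Next, we have
\[
\psi_t'(y)=\frac{g-\Psi_t(y)}{y}\quad\text{if }t\notin J,\qquad
\psi_t'(y)=\log\frac{y-\Psi_t(y)}{y-g}\quad\text{if }t\in J .
\]
So $\psi_t$ is non-decreasing before $\theta$ and decreasing after it, and $L(t)=\lim_{y\to\theta(t)}\psi_t(y)$.

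\subsection{The optimal flow}
Put $z_j=\rho_jf_j$. On $J$ we have $z_j\le1$, since $f_j\le H_j\le\theta+h_j$. We claim that $\ck_t\neq\emptyset$ and that the minimizer is given by $k^*_j=h_jz_j$ and
\begin{equation}\label{eq:kstar}
k^*_{V,\{i\}}=p_if_i\quad(t\notin J),\qquad
k^*_{V,D}=p_if_i\prod_{j\in D\setminus\{i\}}z_j\prod_{j\notin D}(1-z_j)\quad(t\in J,\ i=\min D).
\end{equation}
On $J$, the remaining entries are $k^*_{V,\emptyset}=G-g$ and $k^*_{\{j\},\emptyset}=h_j(1-z_j)$. We also claim that
\begin{equation}\label{eq:minPhi}
\Phi_t(k^*)=L(t)-\ell_t(G,g)-\sum_jf_j .
\end{equation}
We shall use the identity
\begin{equation}\label{eq:ell}
-a\log y+(y-a)\log(1-a/y)=-\ell_t(y,a)-a\qquad(t\in J,\ 0\le a\le y).
\end{equation}

\emph{The case $\theta\in\{0,+\infty\}$.} If $\theta=+\infty$, then $g=\sum_jf_j$, and \eqref{eq:star} forces $k_{V,\{j\}}=f_j$ for all $j$. If $\theta=0$ and $t\notin J$, then $g=\sum_{j:h_j=0}f_j$, and (ii) and \eqref{eq:star} force $k_{V,\{j\}}=f_j\ind_{\{h_j=0\}}$. If $\theta=0$ and $t\in J$, then $g=0$ and $f_j\le h_j$, which forces $k_j=f_j$. In each case $\ck_t$ consists of the single array described above, and $p_j\in\{0,1\}$. Using \eqref{eq:ell} when $t\in J$, its cost is
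\[
-\sum_{j:\,p_j=0}\ell_t(h_j,f_j)-\ell_t(G,g)-\sum_jf_j .
\]
The first term is $\lim_{y\to\theta}\psi_t(y)$, so \eqref{eq:minPhi} holds.

\emph{The case $0<\theta<+\infty$.} Now $p_if_i=\theta z_i$. The equations \eqref{eq:star} for the array \eqref{eq:kstar} read $\Psi_t(\theta)=g$ and $(h_j+\theta)z_j=f_j$, so this array belongs to $\ck_t$. Let $k\in\ck_t$ be arbitrary. If $t\notin J$, then \eqref{eq:star} gives
\[
\Phi_t(k,k^*)=g\log\frac\theta G+\sum_jf_j\log\rho_j-\sum_jf_j ,
\]
which is the right side of \eqref{eq:minPhi}.

If $t\in J$, the coefficient of $\log(1-z_j)$ in $\Phi_t(k,k^*)$ is
\[
k_{\{j\},\emptyset}+\sum_{D\ne\emptyset,\ D\not\ni j}k_{V,D}=h_j+g-f_j .
\]
If $z_j=1$, then $f_j=\theta+h_j\ge g+h_j$, so this coefficient and all its terms vanish. We obtain
\[
\Phi_t(k,k^*)=g\log\theta+\sum_j\Big(f_j\log\rho_j+(h_j+g-f_j)\log(1-z_j)\Big)-\ell_t(G,g)-g .
\]
The equation $\Psi_t(\theta)=g$ gives $(\theta-g)\sum_j\log(1-z_j)-(\theta-g)\log(1-g/\theta)=0$. Adding this and applying \eqref{eq:ell}, we find again the right side of \eqref{eq:minPhi}.

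Thus $\Phi_t(k,k^*)$ is finite and does not depend on $k$. It follows that $\Phi_t(k)-\Phi_t(k^*)=\sum k_{B,D}\log(k_{B,D}/k^*_{B,D})$. This is non-negative, since $k$ and $k^*$ have the same total mass. Both claims are proved.

In particular \eqref{eq:C} holds and Theorem \ref{th:gen} applies. The change of variable $u=G(t)$ gives $\int\ell_t(G,g)\,\nu(dt)=\int_0^1\log u\,du=-1$. Integrating \eqref{eq:minPhi} yields $\ci^*=\int L\,d\nu-(d-1)$.

\subsection{The optimal density}
Let $m=\max_jx_j$ and $D=\{j:x_j=m\}$. The active sets are $V$, with $N_V=+\infty$, and the singletons $\{j\}$ for $j\notin D$, with $N_{\{j\}}=m$. By \eqref{eq:kernel}, $E_{r_V}(m,+\infty)=G(m)$. Also $r_{\{j\}}=z_j\ind_{\{h_j>0\}}$. So, $\Pi$-a.e.,
\begin{equation}\label{eq:almost}
c_{k^*}(x)=\frac{k^*_{V,D}(m)}{\prod_{j\in D}f_j(m)}\ \prod_{j\notin D}\rho_j(x_j)\ind_{\{h_j(x_j)>0\}}\,E_{r_{\{j\}}}(x_j,m).
\end{equation}
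By \eqref{eq:kstar}, this becomes \eqref{eq:cstar} if we drop the indicators of $\{h_j>0\}$, including the one in $r_{\{j\}}$.

Dropping them outside $J$ has no effect. Indeed, if $h_j=0$ there, then $f_j=g$, so $\theta\in\{0,+\infty\}$ and $\rho_j=0$. The two expressions can therefore differ only if $h_j(t)=0$ for some $j\notin D$ and some $t\in J\cap[x_j,m)$. For each of the countably many pairs $(j,t)\in V\times J$ with $h_j(t)=0$, \eqref{eq:kernel} shows that $k^*_{V,D}(s)\,E_{r_{\{j\}}}(t,s)=0$ for $\nu$-a.e.\ $s>t$ and all non-empty $D\not\ni j$. Both expressions contain the factor $k^*_{V,D}(m)$ and a factor bounded by $E_{r_{\{j\}}}(t,m)$. So both vanish $\Pi$-a.e.\ in this situation. Hence $c_{k^*}=c^*$ $\Pi$-a.e. This proves a), and c) will follow from b) and Theorem \ref{th:gen}.

\subsection{The criterion for finite entropy}
For $y>0$, and $a\le y$ if $t\in J$, we have
\begin{equation}\label{eq:ellbound}
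a\log y-a\le\ell_t(y,a)\le a\log y .
\end{equation}

\emph{Upper bound.} Fix $t$ and choose $i$ with $H_i=H_{(1)}$. By \eqref{eq:compat} there are $a_j\in[0,f_j]$ with $\sum_ja_j=g$ and $a_i=\min(f_i,g)$. For $y>\Delta$ we have $y+h_j\ge\max(y,H_j)$. Hence, by \eqref{eq:ellbound},
\begin{align*}
\psi_t(y)-\sum_jf_j&\le g\log y-\sum_jf_j\log(y+h_j)\le\sum_j(f_j-a_j)|\log H_j|\\
&\le\sum_j(f_j-g)^+|\log H_j|+g\sum_{j\ne i}|\log H_j| .
\end{align*}
So $\int L\,d\nu\le\cj_1+\cj_2+d$, which gives the upper bound in \eqref{eq:bounds}.

\emph{Lower bounds.} By \eqref{eq:ellbound} and continuity, for every $y>0$ with $y\ge\Delta$,
\begin{equation}\label{eq:test}
L\ge g\log y-g-\sum_jf_j\log(y+h_j).
\end{equation}
First take $y=\min\{H_j:f_j>g\}$, or $y=1$ if there is no such $j$. This is positive, by \eqref{eq:level} outside $J$ and because $H_j\geq f_j$ on $J$. We have $y+h_j\le2H_j$ if $f_j>g$, and $y+h_j\le2$ otherwise. Thus
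\[
L\ge\sum_j(f_j-g)^+|\log H_j|-g-(\log2)\sum_jf_j ,
\]
and $\ci^*\ge\cj_2-d(1+\log2)$.

Next take $y=H_{(1)}+\epsilon$ with $\epsilon>0$, so that $y+h_j\le2(H_j+\epsilon)$. Apply the chain rule to $\int_0^{h_j}\log(s+\epsilon)\,ds$, which vanishes at $\pm\infty$. It gives
\[
\int\big(\ell_t(H_j+\epsilon,f_j)-\ell_t(H_j+\epsilon,g)\big)\,\nu(dt)=0 .
\]
By \eqref{eq:ellbound}, we deduce $\int\log(H_j+\epsilon)\,d\mu_j\le1+\int\log(H_j+\epsilon)\,d\gamma$. Integrating \eqref{eq:test}, we get
\[
\int L\,d\nu\ge-\sum_{i=2}^d\int\log(H_{(i)}+\epsilon)\,d\gamma-1-d(1+\log2).
\]
Letting $\epsilon\downarrow0$ yields $\ci^*\ge\cj_1-d(2+\log2)$. This proves \eqref{eq:bounds} and ends the proof of Theorem~\ref{th:one}.

\section{Proofs of the corollaries and of Proposition \ref{prop:sharp}}\label{sec:cor}

\begin{proof}[Proof of Corollary \ref{cor:chain}]
This is the usual passage to the checkerboard copula; see also \cite{BDDS}. Let $U$ have distribution function $C$ and let $P$ be the law of $Q(U)$. Then $P(M_A\le t)=C(F(t)^A)$, so $C$ satisfies the constraints if and only if $P\in\cp$. The map $Q$ sends the Lebesgue measure on $I^d$ to $\Pi$. Hence $P\ll\Pi$ if $C$ is absolutely continuous, and the entropy of $C$ is at most $-\ci(P)$ by the data processing inequality.

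Conversely, if $P=c\,\Pi\in\cp$, then $c\circ Q$ is a copula density. Its image under $Q$ is $P$ and its entropy is $-\ci(P)$. We conclude with Theorem \ref{th:gen}. Uniqueness follows from the strict concavity of the entropy.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tree}]
Write $X_B=(x_j,j\in B)$. Suppose first that all the $\ci_A^*$ are finite, and argue by induction from the leaves. Assume that the vectors $X_B$, for $B$ a child of $A$, are independent, and that each $Y_B$ has law $\gamma_B$. Multiply their joint law by $c^*_A(Z_A)$. The law of each $X_B$ is unchanged, since $c_A^*$ integrates to $1$ in all variables but one. The vector $Z_A$ now has density $c_A^*$ with respect to $\bigotimes_B\gamma_B$, so $Y_A$ has law $\gamma_A$. Thus $c=\prod_Ac_A^*(Z_A)$ is the density of a feasible law, and $\ci(c\Pi)=\sum_A\ci_A^*$.

Conversely, let $P$ be feasible with $\ci(P)<+\infty$, and let $P_B$ be the law of $X_B$. By data processing and the chain rule for the divergence,
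\[
\KL\Big(\text{law of }Z_A\,\Big\|\,\bigotimes_B\gamma_B\Big)\le\KL\Big(P_A\,\Big\|\,\bigotimes_BP_B\Big)\le\KL\Big(P_A\,\Big\|\,\bigotimes_{j\in A}\mu_j\Big)\le\ci(P),
\]
where $B$ runs over the children of $A$. So every $\ci_A^*$ is finite, and \eqref{eq:const} gives $\E_P[\log c_A^*(Z_A)]=\ci_A^*$. By \eqref{eq:gibbs}, $\ci(P)=\sum_A\ci_A^*+\KL(P\,\|\,c\Pi)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $\cb$ be a building set, and consider two systems which coincide on $[s,+\infty)$. Choose the same atomless part of $\nu$ for both. Then $\ck_t$, $\Phi_t$ and $k^*(t)$ coincide for a.e.\ $t>s$. So do the kernels \eqref{eq:step} restricted to breaking levels above $s$. These determine the law of $(\max(X_j,s),\ j\in V)$. Hence $\cb$ is local.

Now suppose that $A,A'\in\cb$ intersect and that $A\cup A'\notin\cb$. Let $P$ be the law on $\{0,1,2\}^d$ proportional to $(1+\ind_{\{M_A=0\}})(1+\ind_{\{M_{A'}=0\}})$. The function $\log(dP/d\Pi)$ is a sum of functions of the variables $M_B$, $B\in\cb$. It has the same expectation under all laws with the same data as $P$, so $P$ is the minimizer for its own data, by \eqref{eq:gibbs}.

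Let $P'$ be the law of $(\max(x_j,1),\ j\in V)$ under $P$. The data of $P$ and $P'$ coincide on $[1,+\infty)$, and all laws with the data of $P'$ live on $\{1,2\}^d$. If $\cb$ were local, $P'$ would therefore be the minimizer for its own data. Put $\chi_S=\prod_{j\in S}\ind_{\{x_j=1\}}$ for $S\subset V$. These functions form a basis of the functions on $\{1,2\}^d$. As $P'$ is positive on $\{1,2\}^d$, the Lagrange rule would make $\log P'$ a linear combination of $1$ and of the $\chi_B$, $B\in\cb$.

However, with $a=2^{-|A|}$ and $a'=2^{-|A'|}$, the law $P'$ is proportional to
\[
2^{\#\{j:\,x_j=1\}}\Big(1+a\chi_A+a'\chi_{A'}+2^{|A\cap A'|}aa'\chi_{A\cup A'}\Big).
\]
Since $\chi_A\chi_{A'}=\chi_{A\cup A'}$, the coefficient of $\chi_{A\cup A'}$ in $\log P'$ is
\[
\log\frac{1+a+a'+2^{|A\cap A'|}aa'}{(1+a)(1+a')}>0 .
\]
So $\cb$ is not local.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The diagonal section}
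Take $F_j(t)=t$ on $I$ and $G=\delta$, and assume that $h(t)=t-\delta(t)$ is positive a.e. Then
\[
\theta=\frac{h\,\delta'}{d-\delta'},\qquad
c^*(x)=\frac{\delta'(m)}{d}\prod_{j:\,x_j\ne m}\frac{d-\delta'(x_j)}{d\,h(x_j)}\exp\Big(-\int_{x_j}^m\frac{d-\delta'(s)}{d\,h(s)}\,ds\Big),
\]
and $L=(d-\delta')|\log h|+\delta'\log\delta'+(d-\delta')\log(d-\delta')-d\log d$. Since $d-\delta'=d-1+h'$ and $\int_Ih'\min(|\log h|,n)=0$ for all $n$, the first term integrates to $(d-1)\int_I|\log h|$. We recover the main theorem of \cite{BDDF1}, with a single formula whether or not $h$ has zeros in $(0,1)$.

\subsection{Ordered vectors}
Let $F_1\ge\cdots\ge F_d$ be continuous. Take the hierarchy made of the singletons and the sets $\{1,\ldots,i\}$, with $G_{\{1,\ldots,i\}}=F_i$. The constraints say that $X_j$ has distribution function $F_j$ and that $X_1\le\cdots\le X_d$ a.s. At the node $\{1,\ldots,i\}$ we have $\theta\in\{0,+\infty\}$ and $L=f_{i-1}|\log(F_{i-1}-F_i)|$. Corollary \ref{cor:tree} gives
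\[
\ci^*=\sum_{i=2}^d\int|\log(F_{i-1}-F_i)|\,dF_{i-1}-(d-1).
\]
By the same truncation as above, $dF_{i-1}$ may be replaced by $dF_i$. This is the value found in \cite[Theorem 5.4]{BDDF2}. Corollary \ref{cor:tree} also applies when the $F_i$ have atoms.

\subsection{Bivariate tracks}
Let $d=2$ with continuous data. Where $h_1h_2>0$ and $0<g<f_1+f_2$, the number $\theta$ is the positive root of
\[
(f_1+f_2-g)\,\theta^2+\big(f_1h_2+f_2h_1-g(h_1+h_2)\big)\,\theta-g\,h_1h_2=0 .
\]

Already for $d=2$, both integrals are needed in Theorem \ref{th:one}. If $F_1=F_2=G$ is continuous, then $\cj_2=0$ and $\cj_1=+\infty$. For the opposite situation, let $\mu_1$ be uniform on $[0,1]$ and $\mu_2$ uniform on $[-1,1]$. Choose disjoint intervals in $I$ of lengths $\epsilon_n$ with $\sum_n\epsilon_n|\log\epsilon_n|=+\infty$. Let $h$ be a tent function with slopes $\pm1/2$ on each of them, and $h=0$ elsewhere. Put $G(t)=t-h(t)$ on $I$. Then \eqref{eq:compat} holds and $H_{(2)}(t)\ge(1-t)/2$ on $I$, so $\cj_1<+\infty$. On the other hand,
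\[
\cj_2\ge\sum_n\int_0^{\epsilon_n/4}|\log s|\,ds=+\infty .
\]
Here $\cp$ contains absolutely continuous laws, but none with finite entropy.

\end{document}
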